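# Locating $p$ Obnoxious Facilities with a Target: Approximation Algorithms and a Matching Conditional Lower Bound

Claude

*Autonomous unpublished manuscript*

We apply the Goal Programming compromise between minsum and minmax to the choice of $p$ obnoxious facilities among $m$ candidate sites in a metric space. The aim is to maximize the weighted sum of the distances from the population areas to their closest facilities, each distance being counted up to a target. We give a randomized polynomial algorithm with expected ratio $O(\log\Delta)$. Here $\Delta\geqslant2$ is any upper bound on $p$, on $m-p$, or on the number of sites closer than the target to each area. Under the Small-Set Expansion Hypothesis this order is best possible for large fixed $\Delta$, and every constant ratio is NP-hard for the obnoxious $p$-median problem. In fixed doubling dimension, and on networks excluding a fixed minor, we obtain a randomized approximation scheme. As an application, the bilevel $r$-interdiction median problem with fortification is approximated within $O(\log 2r)$ in any metric, without exceeding the budget.

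*Subject classifications:* Facilities: discrete location. Decision analysis: multiple criteria. Analysis of algorithms: suboptimal algorithms.

## 1. INTRODUCTION

Let $(V,d)$ be a finite metric space containing a set $A$ of $n$ population areas, with weights $\omega_a>0$, and a set $F$ of $m$ candidate sites. Obnoxious facilities must be opened at a set $X\subseteq F$ of $p\geqslant1$ sites, and each area $a$ wants its distance $d(a,X)$ to be large. The two classical criteria (Erkut and Neuman 1989) are the *maxsum*

$$\max_{|X|=p}\ \sum_{a\in A}\omega_a\,d(a,X),\tag{1}$$

known as the obnoxious $p$-median problem, and the *maxmin*

$$\max_{|X|=p}\ \min_{a\in A}d(a,X).\tag{2}$$

Carrizosa and Romero-Morales (2001) connect such criteria by giving all the costs $f_a$ a common target $z$ and minimizing $\sum_a\omega_a\max(f_a,z)$. With their environmental cost $f_a=K-d(a,X)$, and $\tau=K-z>0$, this is equivalent to

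$$\max_{|X|=p}\ U(X),\qquad U(X)=\sum_{a\in A}\omega_a\min\bigl(d(a,X),\tau\bigr).\tag{$P_\tau$}$$

The target $\tau$ is the distance beyond which a facility is harmless. For $\tau=\infty$ one obtains (1). When $\tau$ is the optimal value of (2), their Proposition 2.1 shows that $P_\tau$ has the same solutions as (2).

Those authors treat $p$ desirable facilities, by reduction to a $p$-median problem, and one obnoxious facility in the plane, by a finite dominating set. Neither argument covers $p$ obnoxious facilities. The difficulty is that an area gains only when *all* the sites near it are rejected. For instance, put a site at each vertex of a graph whose edges have length 2, put an area at the midpoint of each edge, and take $\tau=3$. Then $P_\tau$ asks for a densest subgraph on $m-p$ vertices, so it is NP-hard.

Problem (1) has been approached by branch-and-cut (Belotti et al. 2007) and by heuristics (e.g., Colmenar et al. 2016; see Zhang 2022 for further references). It is also the $r$-interdiction median problem of Church et al. (2004), in which $r=m-p$ facilities are destroyed so as to maximize the cost of service. The related problem of deciding which facilities to protect has been solved by integer programming and enumeration (Church and Scaparra 2007, Scaparra and Church 2008). We know of no earlier approximation guarantee for these models. The closest work appears to be that of Kumar et al. (2019), who remove ranges so as to expose many points and give an approximation scheme for translates of a rectangle.

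Define

$$\Delta_\tau=\max_{a\in A}\bigl|\{i\in F: d(a,i)<\tau\}\bigr|,\qquad \Delta=\max\{2,\ \min(p,\ m-p,\ \Delta_\tau)\}.$$

We prove the following.

1. In every metric and for every target, a randomized polynomial algorithm approximates $P_\tau$ within $O(\log\Delta)$ in expectation.
2. Under the Small-Set Expansion Hypothesis, this order cannot be improved for large fixed $\Delta$. In particular, approximating (1) within any constant is then NP-hard.
3. In metrics of fixed doubling dimension, such as the Euclidean plane, and on networks excluding a fixed minor, such as planar networks, $P_\tau$ has a randomized approximation scheme.
4. The protection problem can be approximated within $O(\log 2r)$ in every metric, and within a constant in the two classes just mentioned.

The first three statements are proved in §2, §3 and §4. In §5 we consider the minimization of the total deviation from the target, which has the same solutions as $P_\tau$ but different approximation ratios, and then prove the fourth statement. Open questions are collected in §6.

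## 2. A LOGARITHMIC RATIO

We write $u(t)=\min(t,\tau)$, $B(v,t)$ for the closed ball of radius $t$ about $v$, and $H_N=1+1/2+\dots+1/N$. We assume $|V|\geqslant2$ and set $d(v,\emptyset)=\operatorname{diam}V$. Let $d_0$ be the smaller of $\tau$ and the least positive distance in $V$.

The plan is to organize the sites in a random forest and to credit an area only when a whole node around it is rejected. We use the random partition of Călinescu et al. (2005), in the hierarchical form of Fakcharoenphol et al. (2004). Keeping a ball intact at all scales is an idea of Mendel and Naor (2007), and bounds in terms of the number of near neighbors appear in Abraham et al. (2007).

Fix a set $Z\subseteq V$ and an integer $N\geqslant1$. Let $\rho(v)$ be the distance from $v$ to its $(N+1)$st closest point of $Z$, with $\rho\equiv\infty$ if $|Z|\leqslant N$. At most $N$ points of $Z$ are at distance less than $\rho(v)$ from $v$. When $\rho$ is finite, $|\rho(v)-\rho(w)|\leqslant d(v,w)$.

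Draw a random order of $Z$ and, independently, a uniform $\theta\in[0,1)$. Put $s_k=2^{k+\theta}$. The *levels* are the integers $k$ with $d_0/40<s_k\leqslant\operatorname{diam}V$; their number is polynomial in the input size.

A site $i$ is *active* at level $k$ if $2s_k<\rho(i)$. Its *label* at that level is then the first point of $Z\cap B(i,s_k)$ in the random order, or $i$ itself if this set is empty. All inactive sites receive one special label. A *node* of level $k$ is a maximal set of sites that are active at level $k$ and have the same labels at all levels $\geqslant k$. The *center* $c_L$ of such a node $L$ is its label at level $k$, and its *radius* is $s_L=s_k$. By construction:

* $L\subseteq B(c_L,s_L)$ for every node $L$.
* The nodes form a forest whose leaves are the single sites. The children of a node partition it and have half its radius.
* If $Z=F$, every node has at most $N$ sites, because it lies within distance $2s_k<\rho(i)$ of any member $i$.

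**Lemma 2.1.** *Let $\alpha=240(1+H_N)$, $a\in V$ and $d_0\leqslant D\leqslant\min(\rho(a),\operatorname{diam}V)$. Suppose that $B(a,D/\alpha)$ meets both $F$ and $Z$. Then, with probability at least $1/2$, the set $F\cap B(a,D/\alpha)$ is contained in one node of radius at most $D/20$.*

*Proof.* Put $t=D/\alpha$ and $B=F\cap B(a,t)$, and consider only the levels with $s_k>D/40$. A fixed interval of length at most $2t$ contains one of their radii with probability at most
$$\log_2(1+80t/D)\leqslant120/\alpha.$$
List $Z$ as $y_1,y_2,\dots$ by nondecreasing distance from $a$. Consider two kinds of bad events:

* $\rho(a)$ is finite and $|2s_k-\rho(a)|\leqslant t$ for some $k$;
* for some $l\leqslant N$, the point $y_l$ precedes $y_1,\dots,y_{l-1}$ in the random order, and $|s_k-d(a,y_l)|\leqslant t$ for some $k$.

The condition on the order has probability $1/l$ and is independent of $\theta$. Hence the bad events have total probability at most $120(1+H_N)/\alpha=1/2$.

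Suppose that none occurs, and fix a level. If $2s_k>\rho(a)+t$, all the sites of $B$ are inactive. Otherwise $2s_k<\rho(a)-t$, and all are active. In this case $s_k+t<\rho(a)$, so $Z\cap B(a,s_k+t)$ is a nonempty initial segment of the list with at most $N$ points. Let $y_l$ be its first point in the random order. Since no bad event occurs, $d(a,y_l)<s_k-t$. Thus $y_l$ is the label of every site of $B$.

The sites of $B$ therefore have the same labels at all the levels considered. At the level with $D/40<s_k\leqslant D/20$ we have $2s_k<\rho(a)$, so they are active and lie in one node. $\square$

We now attach rewards to the nodes. For each area $a$, choose a closest site $i(a)$. Let $L_1\subseteq L_2\subseteq\cdots$ be the nodes containing $i(a)$, from the leaf upward, and put $L_0=\emptyset$. The area contributes to $L_j$ the nonnegative amount
$$\omega_a\bigl[u(d(a,F\setminus L_j))-u(d(a,F\setminus L_{j-1}))\bigr].$$
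Let $w_L$ be the total contribution to $L$, and let $w_0=\sum_a\omega_a u(d(a,F))$.

Call a family $\mathcal D$ of nodes *closed* if it contains all the descendants of its members. For a closed family the contributions telescope:

$$w_0+\sum_{L\in\mathcal D}w_L=\sum_{a\in A}\omega_a\,u\bigl(d(a,F\setminus L(a))\bigr),\tag{3}$$

where $L(a)$ is the highest node of $\mathcal D$ containing $i(a)$, or $\emptyset$ if there is none.

**Proposition 2.2.** *For every finite metric and every $\tau\in(0,\infty]$, a randomized polynomial algorithm returns a set $X$ of exactly $p$ sites with*
$$\max_{|X'|=p}U(X')\leqslant O(\log\Delta)\cdot\mathbb E\,U(X).$$

*Proof.* Let $X^*$ be optimal. Take first $Z=F$ and $N=\min(m-p,\Delta_\tau)$. If $N=0$, every feasible set is optimal, so assume $N\geqslant1$. Define
$$\widehat U(X)=w_0+\sum_{L:\ L\cap X=\emptyset}w_L .$$
The nodes disjoint from $X$ form a closed family, so (3) gives $\widehat U(X)\leqslant U(X)$.

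We maximize $\widehat U$ exactly. For each node and each $j\leqslant p$, record the best reward in its subtree when $j$ of its sites are opened. For $j=0$ all the rewards in the subtree are collected. For $j\geqslant1$, distribute the $j$ facilities optimally among the children, adding one child at a time. The roots are combined in the same way.

It remains to bound $\widehat U(X^*)$. Fix an area $a$ with $D=u(d(a,X^*))>0$. The sites at distance less than $D$ from $a$ are outside $X^*$ and closer than $\tau$. There are at most $N$ of them, so $D\leqslant\rho(a)$.

If $B(a,D/\alpha)$ contains no site, the term of $a$ in (3) is at least $\omega_aD/\alpha$. Otherwise, with probability at least $1/2$, Lemma 2.1 gives a node containing all the sites of that ball, including $i(a)$. The sites of this node are within $D/\alpha+D/10<D$ of $a$, so the node is disjoint from $X^*$. The term of $a$ is then again at least $\omega_aD/\alpha$. Therefore

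$$\mathbb E\,U(X)\geqslant\mathbb E\,\widehat U(X^*)\geqslant U(X^*)/(2\alpha).\tag{4}$$

The same argument applies with $Z=A$ and $N=n$, since then $\rho\equiv\infty$ and $a\in Z$. This gives the ratio $480(1+H_n)$.

Finally, we reduce the number of areas to at most $p$. The function $\min(d,\tau)$ is a metric, so *minimizing* $U$ is an ordinary metric $p$-median problem. The algorithm of Jain and Vazirani (2001) gives a set $C$ of $p$ sites with $U(C)\leqslant6U(X)$ for every feasible $X$. Move the weight of each area to its closest point of $C$, and let $U'$ be the new objective. By the triangle inequality, $|U'-U|\leqslant U(C)$ everywhere.

Let $X$ be the output of the preceding algorithm for $U'$, whose ratio is at most $\beta=480(1+H_p)$. Then
$$U(X^*)\leqslant\beta\,\mathbb E\,U'(X)+U(C)\leqslant(7\beta+6)\,\mathbb E\,U(X).$$
Returning the better of this solution and the one in (4) proves the result. $\square$

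## 3. OPTIMALITY OF THE RATIO

We use the *Small-Set Expansion Hypothesis* of Raghavendra and Steurer (2010). It asserts that for every $\eta>0$ there is a $\delta\in(0,1)$ for which the following problem is NP-hard. Given a $g$-regular graph $G$ and $k=\delta|V(G)|$, distinguish between two cases:

* *Yes:* some set of $k$ vertices has at most $\eta gk$ edges leaving it.
* *No:* every set of $k$ vertices has at least $(1-\eta)gk$ edges leaving it.

We may assume $k\geqslant2$.

We reduce the degree as in Papadimitriou and Yannakakis (1991). Replace each vertex by a *cloud* of $g$ points, one for each incident edge, and join the two points that correspond to the same edge. On each cloud place an expander of bounded degree, in which every set of $j\leqslant g/2$ points has at least $j$ edges to the rest of the cloud. Such expanders can be built in polynomial time.

The resulting graph $G'$ has maximum degree at most an absolute constant $b\geqslant2$. Its edges have unit length, and we put $r=gk$. The change of set size in the next proof follows Raghavendra et al. (2012).

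**Lemma 3.1.** *Let $\tau,M\geqslant2$ be integers and $\eta\leqslant\min\{1/(9M),\,1/(2b^\tau)\}$.*

1. *In the Yes case, $G'$ has a set $R$ of $r$ points, at least half of which are at distance at least $\tau$ from its complement.*
2. *In the No case, every set $T$ with $r/M\leqslant|T|\leqslant Mr$ has at least $|T|/5$ edges leaving it in $G'$.*

*Proof.* For part 1, let $R$ be the union of the clouds of the given $k$ vertices. At most $\eta r$ edges leave $R$. A point of $R$ at distance less than $\tau$ from the complement is at distance less than $\tau$ from the outer end of one of these edges. There are at most $\eta rb^\tau\leqslant r/2$ such points.

For part 2, suppose that $e<|T|/5$ edges leave $T$. Let $S$ consist of the vertices of $G$ with more than half of their cloud in $T$, and let $T'$ be the union of their clouds. The expanders give $|T\triangle T'|\leqslant e$. Hence $0.8|T|<g|S|<1.2|T|$, and
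$$k/(2M)\leqslant|S|\leqslant2Mk.$$
At most $e+|T\triangle T'|<g|S|/2$ edges of $G$ leave $S$, so $S$ spans more than $g|S|/4$ edges.

If $|S|\leqslant k$, any set of $k$ vertices containing $S$ spans at least $gk/(8M)$ edges. If $|S|>k$, a random subset of $k$ vertices of $S$ spans on average at least
$$\frac{k(k-1)}{|S|^2}\cdot\frac{g|S|}{4}\geqslant\frac{gk}{16M}$$
edges. But in the No case $k$ vertices span at most $\eta gk/2\leqslant gk/(18M)$ edges, a contradiction. $\square$

**Proposition 3.2.** *Assume the Small-Set Expansion Hypothesis. The following statements hold, even when $A=F$ and all weights are equal.*

1. *There is an absolute constant $c>0$ such that, for every sufficiently large fixed $\Delta_0$, it is NP-hard to approximate $P_\tau$ within $c\log\Delta_0$ on instances with $\Delta\leqslant\Delta_0$.*
2. *It is NP-hard to approximate the obnoxious $p$-median problem (1) within any constant.*

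*Proof.* Take $\tau=M=\lfloor\log_b\Delta_0\rfloor$ and $\eta$ as in Lemma 3.1. Let $A=F=V(G')$, with unit weights and $p=m-r$. Let $d$ be the distance in $G'$, truncated at $\tau$. Then $\Delta_\tau\leqslant b^\tau\leqslant\Delta_0$.

In the Yes case, $X=F\setminus R$ has value at least $\tau r/2$.

In the No case, take any feasible $X$ and put $R_j=\{a:d(a,X)\geqslant j\}$, so that $|R_1|=r$. If $|R_j|\geqslant r/M$, Lemma 3.1 shows that at least $|R_j|/(5b)$ points of $R_j$ have a neighbor outside $R_j$. These points are not in $R_{j+1}$. The sizes therefore decrease by the factor $1-1/(5b)$ until they fall below $r/M$, and
$$U(X)=\sum_{j=1}^{\tau}|R_j|\leqslant5br+\tau r/M=(5b+1)r.$$
The two cases differ by the factor $\tau/(10b+2)$, which proves part 1. Since no distance exceeds $\tau$, these are also instances of (1), and part 2 follows by taking $\Delta_0$ large. $\square$

## 4. AN APPROXIMATION SCHEME

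We consider two classes of metrics:

* metrics of *fixed doubling dimension*, in which every ball can be covered by a fixed number of balls of half its radius;
* shortest-path metrics of connected *networks excluding a fixed minor*, with arbitrary positive edge lengths. The network is part of the input, and $V$ is its vertex set.

The first class includes all finite subsets of a normed space of fixed dimension. We use three known results. All the objects they provide can be computed or sampled in polynomial time.

**Padded partitions** (Gupta et al. 2003; Klein et al. 1993, Fakcharoenphol and Talwar 2003). Each class has a constant $\kappa\geqslant1$ with the following property. For every $s>0$ there is a random partition of $V$ into sets of diameter at most $s$ that splits any given ball of radius $t$ with probability at most $\kappa t/s$.

**Shortcut partitions** (Chang et al. 2024). For each excluded minor there is a constant $c\geqslant1$ with the following property. For every $\sigma>0$, the network can be partitioned into connected parts of diameter at most $\sigma$. After the parts are contracted, any two vertices at distance at most $\sigma$ are at most $c$ edges apart.

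**The Baker game** (Dvořák 2020). A *layering* of a graph assigns integers to its vertices so that adjacent vertices differ by at most one. Fix positive integers $g_1,g_2,\dots$. In round $j$ a player either deletes a vertex or chooses a layering. In the latter case an opponent keeps only the subgraph induced by at most $g_j$ consecutive layers. On graphs excluding a fixed minor, the player has a strategy that empties the graph in a number of rounds depending only on the minor and the sequence.

A *hub tree* for $C\subseteq V$ is a rooted tree whose leaves are the points of $C$ and in which every inner node $\nu$ carries a point $h_\nu\in V$. Given $s>0$, we say that $v\in C$ is *served* if, for every $w\in C$, some inner node $\nu$ above both $v$ and $w$ satisfies

$$d(v,h_\nu)+d(h_\nu,w)\leqslant d(v,w)+s.\tag{5}$$

**Lemma 4.1.** *In either class, let $C\subseteq V$ have diameter at most $Ms$, and let $\varepsilon>0$. One can sample in polynomial time a hub tree for $C$ in which each point is served with probability at least $1-\varepsilon$. Its depth is bounded in terms of $M$, $\varepsilon$ and the class.*

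*Proof.* In the doubling case, a maximal subset of $C$ with mutual distances greater than $s/2$ has bounded size. Use its points as the hubs of a path, and hang all the leaves from the last node. Every point is within $s/2$ of a hub, so every point is served.

For a network, put $\sigma=s/(4c+2)$. Remove the edges longer than $\sigma$ and take a shortcut partition of each component. Contracting these parts in the original network gives a minor $\Gamma$.

A shortest path between $v,w\in C$ can be divided into at most $2(Ms/\sigma+1)$ pieces, each either a single edge or a subpath of length at most $\sigma$. A piece of the first kind joins equal or adjacent parts. The ends of a piece of the second kind are connected by at most $c+1$ parts and $c$ edges of length at most $\sigma$. Hence $\Gamma$ has a walk from the part of $v$ to the part of $w$ with at most
$$H=\lceil2c(Ms/\sigma+1)\rceil$$
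edges. Every point in a part of this walk is within $(2c+1)\sigma=s/2$ of the shortest path.

Play the Baker game on $\Gamma$ with $g_j=\lceil2^{j+1}H/\varepsilon\rceil$, and make an inner node of each position reached.

* When the player deletes a part, take any point of that part as the hub. The children are the points of $C$ in the part, together with the next position.
* When the player chooses a layering in round $j$, cut the integers into intervals of length $g_j$ with a uniformly random offset. The children are the positions given by these intervals, and the hub is arbitrary.

Discard the branches that contain no point of $C$. The depth is bounded as required.

In round $j$, the part of $v$ lies among the first or last $H$ layers of its interval with probability at most $\varepsilon2^{-j}$. With probability at least $1-\varepsilon$ this never happens. In that case, for every $w$, the walk above remains in the position containing $v$ until one of its parts is deleted. Such a deletion must occur. The corresponding node is above both $v$ and $w$, and its hub is within $s/2$ of their shortest path. This gives (5). $\square$

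We next separate the distance scales by a random shift, in the spirit of Baker (1994). Cohen-Addad et al. (2019) also separate scales, for desirable facilities on planar networks.

**Proposition 4.2.** *Fix a doubling dimension or an excluded minor. For every $\tau\in(0,\infty]$ and $\varepsilon>0$, a randomized algorithm returns exactly $p$ sites whose expected value is at least $1-\varepsilon$ times the optimal value of $P_\tau$. Its running time is a function of $\varepsilon$ times a polynomial in the input size.*

*Proof.* We may assume that $1/\varepsilon\geqslant7$ is an integer, and it suffices to obtain the factor $1-O(\varepsilon)$. Put $M=\varepsilon^{-1/\varepsilon}$. Draw $\theta$ uniformly from $\{0,\varepsilon,\dots,1-\varepsilon\}$ and let $s_k=M^{k+\theta}$. Each integer power of $1/\varepsilon$ is then one of the $s_k$ with probability $\varepsilon$.

The levels run from one with $s_k<d_0$ to one with $s_k\geqslant\operatorname{diam}V$. At the top level use the partition $\{V\}$. At the other levels draw independent padded partitions of diameter $s_k$. The *clusters* of level $k$ are the sets in the common refinement of the partitions of levels $\geqslant k$. They form a tree whose leaves are single points.

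For each cluster of level $k$ that is not a leaf, put $s=s_{k-1}$. Choose one representative in each of its children, and apply Lemma 4.1 to these representatives.

*An estimate of the distances.* A *plan* for $X$ assigns a number $\ell_\nu\in\{0,s,\dots,Ms\}$ to each inner node $\nu$ of each hub tree, where $s$ is the value used for that tree. We require

$$\ell_\nu\leqslant d(h_\nu,w)\quad\text{for every representative $w$ below $\nu$ whose cluster meets $X$.}\tag{6}$$

Given a plan, define $e_a=0$ for $a\in X$. For any other area, let $C$ be the lowest cluster that contains $a$ and meets $X$. Let $v$ represent the child of $C$ containing $a$. Put $e_a=0$ if $v$ is not served, and otherwise put
$$e_a=\max\Bigl\{0,\ \min\Bigl(d(a,F\setminus C),\ \min_{\nu\text{ above }v}\bigl(d(a,h_\nu)+\ell_\nu\bigr)-4s\Bigr)\Bigr\}.$$

We claim that $e_a\leqslant d(a,X)$. Only the case of a served $v$ and a site $i\in X\cap C$ needs an argument. Let $w$ represent the child containing $i$, and choose $\nu$ as in (5). By (6),
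$$d(a,h_\nu)+\ell_\nu\leqslant s+d(v,h_\nu)+d(h_\nu,w)\leqslant d(v,w)+2s\leqslant d(a,i)+4s,$$
which proves the claim.

Conversely, consider the plan in which every $\ell_\nu$ is as large as (6) permits. For each $\nu$, either $\ell_\nu=Ms\geqslant d(a,X)$ or $\ell_\nu\geqslant d(h_\nu,X)-2s$. Thus, if $v$ is served,

$$e_a\geqslant\min\bigl(d(a,F\setminus C),\ d(a,X)-6s\bigr).\tag{7}$$

*Optimization.* We maximize $\sum_a\omega_au(e_a)$ over all feasible sets and their plans. If a cluster $C$ meets $X$, the estimates of its areas depend only on $X\cap C$ and on the plan inside $C$. For $1\leqslant j\leqslant p$, let $\Psi(C,j)$ be their best total when $|X\cap C|=j$. At the lowest level this is $0$ if the single point is a site and $j=1$, and $-\infty$ otherwise.

To compute $\Psi(C,\cdot)$, work upward in the hub tree of $C$. A state consists of a node, the numbers $\ell_\nu$ at the nodes above it, and the number $j$ of facilities below it. At a leaf representing a child cluster $C'$ there are two cases.

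* If $j=0$, the state determines $e_a$ for every area of $C'$.
* If $j\geqslant1$, the value is $\Psi(C',j)$ when the representative satisfies (6), and $-\infty$ otherwise.

At an inner node, try the $M+1$ values of $\ell_\nu$ and distribute the facilities optimally among the children. Since the depth is bounded, the running time has the stated form. The maximum sought is $\Psi(V,p)$, and the corresponding set $X$ satisfies $U(X)\geqslant\Psi(V,p)$.

*The expected value.* Let $X^*$ be optimal, and fix an area with $D=d(a,X^*)>0$. The interval $(\varepsilon D,D/\varepsilon)$ contains at most two powers of $1/\varepsilon$. Hence, with probability at least $1-2\varepsilon$, some level $k$ satisfies
$$s_{k-1}\leqslant\varepsilon D,\qquad s_k\geqslant D/\varepsilon.$$
Given this, the ball $B(a,D)$ is split at a level $\geqslant k$ with probability at most $\sum_{l\geqslant k}\kappa D/s_l\leqslant2\kappa\varepsilon$.

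Suppose that it is not split. The cluster $C$ of level $k$ containing $a$ then meets $X^*$, and $d(a,F\setminus C)\geqslant D$. The child containing $a$ has diameter less than $D$, so it does not meet $X^*$. Its representative is served with probability at least $1-\varepsilon$, and then (7) gives $e_a\geqslant(1-6\varepsilon)D$. Summing over the areas,
$$\mathbb E\,\Psi(V,p)\geqslant\bigl(1-(3+2\kappa)\varepsilon\bigr)(1-6\varepsilon)\,U(X^*).\qquad\square$$

Under the Small-Set Expansion Hypothesis, Propositions 3.2 and 4.2 give a dichotomy for the minor-closed classes of graphs, with arbitrary edge lengths. If the class omits some graph, (1) has a randomized approximation scheme on it. If it contains all graphs, it contains all finite metrics, and every constant ratio is NP-hard.

## 5. APPLICATIONS

### 5.1. Total Deviation from the Target

For finite $\tau$, the usual Goal Programming form of $P_\tau$ minimizes
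$$\operatorname{dev}_\tau(X)=\sum_{a\in A}\omega_a\max\bigl(\tau-d(a,X),\,0\bigr).$$
A ratio for $U$ gives no ratio for this objective. We show that its optimal value can be met after a logarithmic relaxation of the target.

**Proposition 5.1.** *Let $X^*$ minimize $\operatorname{dev}_\tau$ among the sets of $p$ sites.*

1. *In every metric, one can find in expected polynomial time a set $X$ of $p$ sites with $\operatorname{dev}_{\tau/(32H_m)}(X)\leqslant\operatorname{dev}_\tau(X^*)$.*
2. *Under the Small-Set Expansion Hypothesis, for every constant $\beta\geqslant1$ it is NP-hard to find a set $X$ of $p$ sites with $\operatorname{dev}_{\tau/\beta}(X)\leqslant\beta\operatorname{dev}_\tau(X^*)$.*

*Proof.* Put $t=\tau/(32H_m)$. Draw $s$ uniformly from $[\tau/8,\tau/4]$ and order the sites at random. Assign each point to the first site within distance $s$, if there is one. This gives disjoint clusters of diameter at most $\tau/2$.

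For a site $i$, the ball $B(i,t)$ lies in one cluster unless, for some $l$, the $l$th closest site to $i$ precedes the first $l-1$ and is at a distance from $i$ in $[s-t,s+t]$. This has probability at most $16H_mt/\tau=1/2$. Draw $T=\lceil\log_2 2m\rceil$ independent clusterings, and repeat until every site has its ball inside one of the clusters. Attach each site to one such cluster.

By the knapsack recursion, choose clusters with at least $p$ attached sites so as to minimize the sum of their population weights. Let $X$ consist of $p$ of these sites.

The clusters attached to $X^*$ form a feasible choice. Every area in them is within $\tau/2$ of $X^*$ and belongs to at most $T$ of them. The weight chosen is therefore at most $2T\operatorname{dev}_\tau(X^*)/\tau$. Only areas in the chosen clusters contribute to $\operatorname{dev}_t(X)$, each by at most $t\omega_a$. Since $2T\leqslant32H_m$, part 1 follows.

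For part 2, use the metric and weights of Proposition 3.2, with $p=\lceil r/2\rceil$, a large integer $\tau$ and an integer $M>\beta\tau$. In the Yes case, open $p$ points at distance at least $\tau$ from the complement of $R$. Their deviation is at most $\tau r$.

In the No case, Lemma 3.1 shows that the number of points within distance $j$ of any feasible $X$ grows by the factor $1+1/(5b)$ at each step until it exceeds $Mr$. Hence
$$\operatorname{dev}_{\tau/\beta}(X)\geqslant r\min\Bigl\{M,\ \tfrac12\bigl(1+\tfrac1{5b}\bigr)^{\tau/\beta-2}\Bigr\}.$$
For sufficiently large $\tau$ this exceeds $\beta\tau r$. $\square$

### 5.2. Interdiction and Fortification

Now let $F$ be a system of desirable facilities in operation. A planner protects a set $Y$ of at most $q$ of them, where $q\geqslant1$. An attacker then destroys at most $r$ unprotected facilities, where $1\leqslant r<m$. The planner minimizes

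$$\Phi(Y)=\max_{R\subseteq F\setminus Y,\ |R|\leqslant r}\ \sum_{a\in A}\omega_a\,d(a,F\setminus R).\tag{8}$$

Computing $\Phi(\emptyset)$ is problem (1) with $p=m-r$. Propositions 2.2, 3.2 and 4.2 therefore apply directly to the $r$-interdiction median problem.

Although $\Phi$ is hard to evaluate, the forests of §2 let us replace the attacker by fixed penalties. We use the following result of Bajpai et al. (2021) on the priority center problem with outliers. Let each point $v$ of a finite metric space have a radius $s_v$, coincident points being allowed. Suppose that some $q$ centers are within $s_v$ of all but $J$ of the points $v$. Then one can find in polynomial time at most $q$ centers that are within $9s_v$ of all but $J$ of the points.

**Proposition 5.2.** *In every finite metric, one can find in expected polynomial time a set $Y$ of at most $q$ facilities such that*
$$\Phi(Y)\leqslant O(\log 2r)\min_{|Y'|\leqslant q}\Phi(Y').$$
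*For fixed doubling dimension, or on networks excluding a fixed minor, the factor is a constant.*

*Proof.* Let $Y^*$ be optimal and $\Phi^*=\Phi(Y^*)$. Use the forests and rewards of §2 with $Z=F$, $N=r$ and $\tau=\infty$. Note that $w_0\leqslant\Phi^*$.

Consider the pairs $(a,D)$ in which $D$ is a distance from $a$ to a site and $0<D\leqslant\rho(a)$. A forest is *good* for such a pair if $B(a,D/\alpha)$ contains no site, or if the conclusion of Lemma 2.1 holds. Draw $T=\lceil8\ln(2nm)\rceil$ independent forests. By Hoeffding's inequality, with probability at least $1/2$ every pair has at least $T/4$ good forests. Repeat until this is so.

*Penalties.* Fix a trial value $v>0$ and put $\lambda=2v/r$. Let $W_L$ be the total reward in the subtree of $L$. From the leaves upward, define
$$P_L=\max\Bigl\{W_L-\lambda|L|,\ \sum_{L'}P_{L'}\Bigr\},\qquad\pi_L=P_L-\sum_{L'}P_{L'}\geqslant0,$$
where $L'$ runs over the children of $L$. By induction, every closed family $\mathcal D$ in one forest satisfies

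$$\sum_{L\in\mathcal D}\pi_L=\max_{\mathcal E}\sum_{L\in\mathcal E}\bigl(W_L-\lambda|L|\bigr),\tag{9}$$

where $\mathcal E$ runs over the families of pairwise disjoint nodes of $\mathcal D$.

Suppose $v\geqslant\Phi^*$. Let $\mathcal E$ be a family of pairwise disjoint nodes avoiding $Y^*$, with $j$ sites in all. Each node has at most $r$ sites, so these nodes can be packed into at most $2j/r+1$ groups of at most $r$ sites. Each group is a feasible attack against $Y^*$. By (3), its numbers $W_L$ sum to at most $\Phi^*$. Thus
$$\sum_{L\in\mathcal E}\bigl(W_L-\lambda|L|\bigr)\leqslant(2j/r+1)v-\lambda j=v.$$
By (9), the nodes disjoint from $Y^*$ have total penalty at most $Tv$ over all the forests. They include every node with $d(c_L,Y^*)>s_L$.

*Choice of $Y$.* Say that $Y$ *misses* $L$ if $d(c_L,Y)>9s_L$. Let $J$ be the total number of nodes. For each node, place
$$\min\bigl\{J+1,\ \lfloor J\pi_L/(Tv)\rfloor\bigr\}$$
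points of radius $s_L$ at $c_L$. Add a point of radius $\operatorname{diam}V$ at every site, so that all sites are possible centers. Apply the algorithm of Bajpai et al. with $J$ outliers. Accept $v$ if it returns a set $Y$ whose missed nodes have total penalty at most $2Tv$.

Every $v\geqslant\Phi^*$ is accepted. Indeed, $Y^*$ leaves at most $J$ outliers, so the algorithm does too. No node with $J+1$ points is then missed, and rounding down loses at most $Tv$ of penalty in total.

*The guarantee.* Let $v$ be accepted, and let $R$ be any attack against the corresponding $Y$. In each forest, let $\mathcal D$ consist of the missed nodes contained in $R$. This family is closed, because a child $L'$ of a missed node $L$ satisfies
$$d(c_{L'},Y)>9s_L-\tfrac32s_L>9s_{L'}.$$
Its highest nodes are disjoint subsets of $R$, so (9) gives

$$\sum_{L\in\mathcal D}w_L\leqslant\lambda r+\sum_{L\in\mathcal D}\pi_L.\tag{10}$$

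Fix an area with $D=d(a,F\setminus R)>0$. Then $D\leqslant\rho(a)$ and $D\leqslant d(a,Y)$. Consider a forest that is good for $(a,D)$. If $B(a,D/\alpha)$ contains a site, the node $L$ given by Lemma 2.1 lies at distance less than $D$ from $a$, so $L\subseteq R$. Moreover,
$$d(c_L,Y)\geqslant D-D/\alpha-s_L>9s_L,$$
so $L\in\mathcal D$. Whether or not the ball contains a site, the term of $a$ in (3) is thus at least $\omega_aD/\alpha$.

Summing (3) and (10) over the forests, we obtain
$$\frac{T}{4\alpha}\sum_{a\in A}\omega_a\,d(a,F\setminus R)\leqslant T(w_0+2v)+2Tv.$$
Consequently $\Phi(Y)\leqslant4\alpha(\Phi^*+4v)$.

Start with $v=d_0\min_a\omega_a/(32\alpha)$ and double it until it is accepted. Every positive value of $\Phi$ is at least $d_0\min_a\omega_a$. If $\Phi^*=0$, the first trial is accepted and the bound forces $\Phi(Y)=0$. Otherwise we stop with $v\leqslant2\Phi^*$, so that $\Phi(Y)\leqslant36\alpha\Phi^*$. This proves the first statement.

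For the two classes of §4, build the forests from independent padded partitions of diameters $s_k=2^k$, taking common refinements. The nodes are the intersections of the clusters with $F$ that contain between 1 and $r$ sites. Each has radius $s_k$ and any one of its sites as center.

Take $\alpha=160\kappa$. The ball $B(a,D/\alpha)$ is split at a level with $s_k>D/40$ with probability at most $80\kappa/\alpha=1/2$. If it is not split, its cluster at the level with $D/40<s_k\leqslant D/20$ lies at distance less than $D\leqslant\rho(a)$ from $a$, and so has at most $r$ sites. The conclusion of Lemma 2.1 thus holds with this constant $\alpha$, and the rest of the proof is unchanged. $\square$

## 6. CONCLUSIONS

The common-target model for $p$ obnoxious facilities can be approximated within $O(\log\Delta)$ in every metric. Under the Small-Set Expansion Hypothesis this is the right order for large fixed $\Delta$. The target thus also governs the difficulty of the problem, through the number of sites lying within it. In fixed doubling dimension and on networks excluding a fixed minor, any fixed accuracy can be reached in randomized polynomial time. The same forests give guarantees for protecting a system against its worst attack.

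We have not optimized the constants, and the dependence of the scheme on $\varepsilon$ is far from practical. Our lower bound is conditional, and it does not determine how the best ratio for (1) grows with $m$. We also leave open whether $P_\tau$ can be solved exactly in polynomial time in the plane or on planar networks.

## REFERENCES

Abraham, I., Y. Bartal, O. Neiman. 2007. Local embeddings of metric spaces. *Proc. 39th ACM Sympos. Theory Comput.*

Bajpai, T., D. Chakrabarty, C. Chekuri, M. Negahbani. 2021. Revisiting priority $k$-center: Fairness and outliers. *Proc. 48th ICALP.*

Baker, B. S. 1994. Approximation algorithms for NP-complete problems on planar graphs. *J. ACM* **41** 153–180.

Belotti, P., M. Labbé, F. Maffioli, M. M. Ndiaye. 2007. A branch-and-cut method for the obnoxious $p$-median problem. *4OR* **5** 299–314.

Călinescu, G., H. Karloff, Y. Rabani. 2005. Approximation algorithms for the 0-extension problem. *SIAM J. Comput.* **34** 358–372.

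Carrizosa, E., D. Romero-Morales. 2001. Combining minsum and minmax: A goal programming approach. *Oper. Res.* **49** 169–174.

Chang, H.-C., J. Conroy, H. Le, L. Milenković, S. Solomon, C. Than. 2024. Shortcut partitions in minor-free graphs: Steiner point removal, distance oracles, tree covers, and more. *Proc. ACM-SIAM Sympos. Discrete Algorithms.*

Church, R. L., M. P. Scaparra. 2007. Protecting critical assets: The $r$-interdiction median problem with fortification. *Geographical Anal.* **39** 129–146.

——, ——, R. S. Middleton. 2004. Identifying critical infrastructure: The median and covering facility interdiction problems. *Ann. Assoc. Amer. Geographers* **94** 491–502.

Cohen-Addad, V., Ma. Pilipczuk, Mi. Pilipczuk. 2019. A polynomial-time approximation scheme for facility location on planar graphs. *Proc. 60th IEEE Sympos. Foundations Comput. Sci.*

Colmenar, J. M., P. Greistorfer, R. Martí, A. Duarte. 2016. Advanced greedy randomized adaptive search procedure for the obnoxious $p$-median problem. *Eur. J. Oper. Res.* **252** 432–442.

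Dvořák, Z. 2020. Baker game and polynomial-time approximation schemes. *Proc. ACM-SIAM Sympos. Discrete Algorithms.*

Erkut, E., S. Neuman. 1989. Analytical models for locating undesirable facilities. *Eur. J. Oper. Res.* **40** 275–291.

Fakcharoenphol, J., S. Rao, K. Talwar. 2004. A tight bound on approximating arbitrary metrics by tree metrics. *J. Comput. System Sci.* **69** 485–497.

——, K. Talwar. 2003. An improved decomposition theorem for graphs excluding a fixed minor. *Proc. APPROX-RANDOM.*

Gupta, A., R. Krauthgamer, J. R. Lee. 2003. Bounded geometries, fractals, and low-distortion embeddings. *Proc. 44th IEEE Sympos. Foundations Comput. Sci.*

Jain, K., V. V. Vazirani. 2001. Approximation algorithms for metric facility location and $k$-median problems using the primal-dual schema and Lagrangian relaxation. *J. ACM* **48** 274–296.

Klein, P., S. A. Plotkin, S. Rao. 1993. Excluded minors, network decomposition, and multicommodity flow. *Proc. 25th ACM Sympos. Theory Comput.*

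Kumar, N., S. Sintos, S. Suri. 2019. The maximum exposure problem. *Proc. APPROX-RANDOM.*

Mendel, M., A. Naor. 2007. Ramsey partitions and proximity data structures. *J. Eur. Math. Soc.* **9** 253–275.

Papadimitriou, C. H., M. Yannakakis. 1991. Optimization, approximation, and complexity classes. *J. Comput. System Sci.* **43** 425–440.

Raghavendra, P., D. Steurer. 2010. Graph expansion and the unique games conjecture. *Proc. 42nd ACM Sympos. Theory Comput.*

——, ——, M. Tulsiani. 2012. Reductions between expansion problems. *Proc. 27th IEEE Conf. Comput. Complexity.*

Scaparra, M. P., R. L. Church. 2008. A bilevel mixed-integer program for critical infrastructure protection planning. *Comput. Oper. Res.* **35** 1905–1923.

Zhang, B. 2022. Efficient algorithms for obnoxious facility location on a line segment or circle. arXiv:2210.07146.
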